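# Unfolding for Free: Parallel MRI Has Asymptotic g-Factor One on Piecewise Constant Images in General Position

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel imaging shortens an MR scan by a factor $R$, at the price of superimposing $R$ shifted copies of the image. Linear unfolding amplifies the noise by the g-factor, and becomes impossible when $R$ exceeds the number of channels. We show that in the limit of high resolution, an edge-preserving reconstruction can avoid both problems.

We assume white Gaussian noise and known, normalized, smooth sensitivity maps that are not parallel at any two aliased pixels. The $N\times N$ image is real and piecewise constant, with regular edges and a bounded number of well-separated unknown intensities. Few of its edges may collide under aliasing. For a fixed object, this last condition holds with high probability when the orientation and field of view are random.

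We give an $O(N^2\log N)$ algorithm that turns the data into an unaliased noisy image whose g-factor is arbitrarily close to one, plus a small perturbation. For one fixed pair of coils at a fixed noise level, and any $R\le N^{1/5}/\log^2N$ dividing $N$, the perturbation has expected total squared size $O(R^5\log^8N)=o(N)$. It follows that every estimator for unaliased data can be matched on accelerated data, up to an arbitrarily small change in noise level and a remainder of this size. The conclusion fails without the condition on collisions.

## 1. Introduction

Time is the scarce resource in magnetic resonance (MR) imaging. Parallel imaging saves time by measuring only every $R$-th line of k-space, using several receiver coils at once. Each coil then sees a sum of $R$ shifted copies of the object, which the reconstruction must pull apart.

SENSE [16] does this by least squares, and the noise rises by a factor $g\sqrt R$. The factor $\sqrt R$ is the price of collecting less data. The *g-factor* $g$ is the price of unfolding. It is infinite when $R$ exceeds the number of channels. Electrodynamic calculations indicate that it grows steeply beyond a small acceleration, however the coils are designed [15, 19].

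Raj, Singh and Zabih [17] added an edge-preserving Markov Random Field (MRF) prior, and reported about twice the SNR of regularized SENSE. This raises a basic question: how much of the g-factor can such a prior remove? A prior also reduces noise when there is no aliasing, so the fair comparison is with the same prior applied to unaliased data.

We show that for piecewise constant images in general position, at high resolution, all of it can be removed. Such an image is hard to estimate only near its edges. Where one copy has an edge, the other $R-1$ copies are usually flat, so they can be learned accurately and subtracted. The difficulty is to learn them when the linear system is underdetermined.

Our results assume Gaussian noise and the conditions on coils and images in section 3. They are stated in terms of an explicit remainder $B$, which must be at most $N$.

- A near-linear time algorithm produces an unaliased image with white noise of level $\sqrt{1+\epsilon}$ times the ideal one, plus a perturbation of expected squared norm $O(B)$ (theorem 1).
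- Every estimator for unaliased data has a counterpart for accelerated data with the same root mean square error, up to a factor $(1+\epsilon)^{3/2}$ in noise level and an additive $O(\sqrt B/\epsilon)$. A converse holds in a smaller range of $R$ (theorem 2). This covers every prior on our class of images. The counterpart need not be efficient.
- Every object with regular edges satisfies the image conditions for most orientations and fields of view (theorem 3). With two fixed coils and fixed noise level, $B=O(R^5\log^8N)$. For comparison, estimating rough edges costs a squared error of order at least $N$ even without aliasing.

Section 2 defines the problem and reviews earlier work, and section 3 gives our assumptions. We describe the method in section 4 and analyze it in section 5, where we also combine it with graph cuts. Section 6 treats smoothly varying regions when the linear system is invertible, and shows that general position is necessary. The results are asymptotic, and we make no claim about the constants at clinical resolutions.

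## 2. The parallel imaging problem

The pixels are the $n=N^2$ points of $\{0,\dots,N-1\}^2$, added modulo $N$. We write $|p|$ for the $\ell_\infty$ distance from $p$ to $0$ on this torus, and $Q(p,r)=\{p':|p'-p|\le r\}$.

Sampling k-space on a lattice folds the image along a subgroup $G$ of order $R\ge2$. Keeping every $R$-th line, where $R$ divides $N$, gives the multiples of $(N/R,0)$. We call this *line sampling*. Other subgroups give two-dimensional patterns such as those of [2]. The *class* of $p$ is its set of aliases $[p]=p+G$.

As in [17], the image $x$ is real and the sensitivity maps are known and normalized. They give a unit vector $S(p)\in\mathbb R^L$ at each pixel, where a complex coil counts as two real channels. We observe

$$y=Hx+\sigma\xi,\qquad (Hx)(p)=\sum_{p'\in[p]}S(p')\,x(p'),\tag{1}$$

with $\xi$ standard Gaussian. Here $y$, $Hx$ and $\xi$ have one value in $\mathbb R^L$ per class. Their norms count each class once, and in convolutions we treat them as $G$-periodic functions. By Cauchy–Schwarz, $\|Hu\|^2\le R\|u\|^2$.

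Our benchmark is the unaliased observation

$$x+\sigma\zeta,\tag{2}$$

with $\zeta\in\mathbb R^n$ standard Gaussian. This is the accuracy we would have at each pixel if we were told the values of all its aliases. The level $\sigma$ already includes the factor $\sqrt R$. The SENSE estimate $(H^tH)^{-1}H^ty$ has noise level $\sigma g(p)$ at $p$, where $g(p)^2=((H^tH)^{-1})_{pp}$. For nonlinear methods, we understand the g-factor as the factor by which the noise in (2) must be raised to give the same error.

### 2.1. Related work

The energy of [17] has cross terms between aliased pixels, which make its expansion moves [1] non-submodular. That paper handles them with the construction of Hammer *et al.* [8], which Kolmogorov brought into vision (see [11]). Its analysis concerns the energy of one move rather than the error of the reconstruction. Total variation and sparsity penalties have since been widely used in MR [10, 12, 13].

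Recovery guarantees for such penalties usually rely on random measurements. This is the case for total variation [14], for iterated expansion moves [20], and for the multi-coil theory of Chun and Adcock [4]. These guarantees do not cover the coherent aliasing in (1), and they bound the error only up to constant or logarithmic factors, which cannot determine a g-factor. Yet Defazio [6] found that equispaced lines can outperform random ones in learned reconstruction. For the unaliased model (2), Fan and Guan [7] proved risk bounds for expansion moves. We know of no earlier theorem equating the nonlinear risks of (1) and (2).

Several of our ingredients are old. Two sensors can separate many sources with disjoint supports, as in DUET [21], and sparse edges have been used to separate superimposed images [3]. Thresholding derivatives and then integrating goes back at least to Horn [9]. Subtracting decoded signals is standard in multiuser detection [18]. The new work lies in controlling these steps together, in the presence of noise, colliding edges and varying sensitivities, at a cost polynomial in $R$.

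## 3. Parallel imaging with piecewise constant images

### 3.1. Sensitivity maps

We make two assumptions about the coils.

**(C1)** $\|S(p)-S(p')\|\le\kappa\|p-p'\|_\infty/N$, where the distance is measured without wrapping around.

**(C2)** For distinct $p,p'$ in one class, the distance from $S(p)$ to the line spanned by $S(p')$ is at least $\gamma>0$.

Thus $1/\gamma$ bounds the g-factor for unfolding just *two* pixels. We do not assume that $H$ is injective. For line sampling, the two nonnegative maps

$$S(p)=\Big(\cos\frac{\pi p_1}{2N},\ \sin\frac{\pi p_1}{2N}\Big)\tag{3}$$

satisfy both conditions for every $R$, with $\kappa=\pi/2$ and $\gamma=1/R$.

### 3.2. Choice of images

Let $T_w$ be the set of pixels $p$ such that $x$ is not constant on $Q(p,w)$. This is a tube of width $w$ around the edges. All scales $w$ are positive integers. The *frame* is the set of pixels within $N/20$ of the border. For an integer $\ell\ge2$, we call $x$ *$\ell$-regular* if the following hold.

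**(X1)** The intensities of $x$ lie in $[0,\ell]$ and differ from each other by at least $1$. Each occurs on at least $n/\ell$ pixels, and $x=0$ on the frame.

**(X2)** $|T_w\cap Q(p,r)|\le\ell wr$ for all $p$ and all $w\le r$.

**(X3)** For $w\le\sqrt N$ and $p\in T_w$, the square $Q(p,(\ell-1)w)$ contains two pixels outside $T_w$ with different intensities.

Condition (X2) says that edges are one-dimensional, and gives $|T_w|\le\ell wN$. Condition (X3) says that edges separate thick regions. Edges may be rough, and may have corners and junctions. Neither the intensities nor their number is known to the algorithm.

The *collisions* at scale $w$ are

$$I_w=\{p\in T_w:\ [p]\text{ contains another pixel of }T_w\}.$$

A transversal crossing of two aliased edges contributes on the order of $w^2$ pixels. For $\mu\ge R$, let $\mathcal X(\ell,\mu)$ be the set of $\ell$-regular images with $|I_w|\le\mu w^2$ for every $w$. Section 5.3 shows that under line sampling $\mu$ is typically $O(R\log^2N)$.

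## 4. Our reconstruction method

Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $\ell,\kappa,L$, and $N$ is large in terms of these three. Fix $\epsilon\in(0,1]$ and put

$$\sigma_1^2=\frac{2(1+\epsilon)}{\epsilon}\sigma^2,\qquad b=\Big\lceil C_0\,\frac{1+\sigma_1}{\gamma}\log^{3/2}N\Big\rceil,\qquad B=R\mu^2b^2\log N.\tag{4}$$

Also put $\delta=\theta\gamma/\log N$ and $\tau=3\delta/\gamma$. We first choose the constant $\theta$ small, and then $C_0$ large. Until section 6 we assume (C1), (C2) and $B\le N$. In particular $Rb^2\le N$, and $b,\mu\le\sqrt N$.

Write $\nabla_iu(p)=u(p)-u(p-\mathbf e_i)$ for $i=1,2$. At scale $w$ we use the tent kernel and its scaled differences,

$$\phi(p)=w^{-4}(w-|p_1|)_+(w-|p_2|)_+,\qquad \psi_i=w\nabla_i\phi .$$

They are supported in $Q(0,w)$ and sum to $1$ and $0$ respectively. They satisfy $\|\phi\|\le1/w$, $\|\psi_i\|\le2/w$ and $\|\psi_i\|_1=2$. Outside $T_w$ we have $\phi*x=x$ and $\psi_i*x=0$, and everywhere $|\psi_i*x|\le\ell$. The scale is $w=b$ unless we say otherwise.

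Let $Z$ be the set of pixels within $N/40$ of the border. Then $|Z|\ge n/20$, and $\phi*x=0$ on $Z$ when $w\le N/40$.

The method rests on two lemmas. The first says that differentiation almost commutes with $H$. The second says that an error in a gradient has a decaying effect on its integral.

**Lemma 1** *If $u$ vanishes on the frame and $w\le N/40$, then at scale $w$*

$$\Big\|(\psi_i*Hu)(p)-\sum_{p'\in[p]}S(p')\,(\psi_i*u)(p')\Big\|\le\frac{2\kappa Rw}{N}\|u\|_\infty .$$

PROOF: The difference is $\sum_{p'\in[p]}\sum_t\psi_i(t)\,\big(S(p'-t)-S(p')\big)\,u(p'-t)$. In a nonzero term, $p'-t$ is outside the frame, so the step from $p'-t$ to $p'$ does not wrap around. Now apply (C1). ■

**Lemma 2** *There are explicit kernels $k_1,k_2$ with $|k_i(p)|\le4/(1+|p|)$ such that, for every $u$,*

$$u-\operatorname{mean}(u)=k_1*\nabla_1u+k_2*\nabla_2u .$$

*In particular $\|k_i\|_1\le CN$ and $\|k_i\|^2\le C\log N$.*

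PROOF: Let $m_t$ be the uniform distribution on $\{0,\dots,t-1\}$. For $s=2^j<N$ and $t=\min(2s,N)$, let $\Phi$ be the cumulative sum of $m_s-m_t$. Then $|\Phi|\le1$, and $\Phi$ vanishes from $t-1$ onwards. Hence

$$m_s\otimes m_s-m_t\otimes m_t=\nabla_1(\Phi\otimes m_s)+\nabla_2(m_t\otimes\Phi).$$

Both kernels on the right are bounded by $2^{-j}$, and vanish unless $1+|p|\le2^{j+1}$. Let $k_1,k_2$ be their sums over $j$. The left sides telescope to the unit mass at $0$ minus the uniform distribution. ■

We also use a standard device. By adding and subtracting simulated noise, a Gaussian observation can be split into independent observations with the same mean, whose inverse variances add up to the original one. We split $y$ into $y_1$ and $y_2$ with noise level $\sigma_1$, and $y_3$ with noise level $\sigma_3=\sqrt{1+\epsilon}\,\sigma$.

**Step 1: assign edges to aliases.** For each class and each $i$, compute $J=(\psi_i*y_1)(p)$. If $\|J\|>\tau$, find the pixel $p^*$ of the class that maximizes $|\langle S(p^*),J\rangle|$. Set $a_i(p^*)$ to $\langle S(p^*),J\rangle$, clipped to $[-\ell,\ell]$. All other values of $a_i$ are zero.

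**Step 2: integrate.** Let $v$ be $b^{-1}(k_1*a_1+k_2*a_2)$ minus its mean over $Z$.

**Step 3: choose active pixels.** Call $p$ *flagged* if $a_1$ or $a_2$ is nonzero somewhere in $Q(p,(\ell-1)b)$. In each class choose one *active* pixel, flagged if possible.

**Step 4: estimate the intensities.** Call a number $t$ *heavy* if $|v-t|\le1/10$ on at least $n/(2\ell)$ pixels. Choose a maximal family $t_0<t_1<\cdots$ of heavy numbers at least $1/2$ apart. There are at most $2\ell$ of them. Partition the pixels into sets $\tilde P_j$ according to the $t_j$ nearest to $v$.

Set $\tilde c_0=0$. Fit the other coefficients of $H\sum_j\tilde c_j1_{\tilde P_j}$ to $y_2$ by least squares, using only the classes with no flagged pixel. Clip the coefficients to $[0,\ell]$, and put $\tilde x=\sum_j\tilde c_j1_{\tilde P_j}$. If there is no heavy number, put $\tilde x=0$.

**Step 5: cancel.** At each active pixel output

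$$z(p)=\tilde x(p)+\langle S(p),(y_3-H\tilde x)(p)\rangle .$$

At every other pixel, let $z(p)$ be $\tilde x(p)$ plus fresh Gaussian noise of level $\sigma_3$.

Using FFT's and one sort, the method takes $O(n\log n)$ arithmetic operations.

## 5. Error analysis

We first show that $z$ is an unaliased noisy image, up to a small perturbation. We then show that every estimator can be made insensitive to such a perturbation. Finally, we bound the number of collisions.

### 5.1. Bounding the unfolding error

Throughout this subsection $x\in\mathcal X(\ell,\mu)$. Write $x=\sum_jc_j1_{P_j}$, where $0=c_0<c_1<\cdots$.

**Lemma 3** *With probability at least $1-n^{-2}$ over $y_1$, the following hold.*

1. *There is a set $F$ with $|F|\le CB/R$ such that $|v-x|\le1/10$ outside $T_b\cup F$.*
2. *Every $p\in T_b\setminus I_{\ell b}$ is flagged, and is the only flagged pixel of its class.*
3. *Every class with a flagged pixel meets $T_{\ell b}$.*

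PROOF: By (C1) and (C2), every nonzero $q\in G$ has $|q|\ge\gamma N/\kappa\ge\gamma b^2/\kappa>2b$. A window $Q(p,b)$ therefore contains no two aliases. The noise in each $J$ is then Gaussian, with covariance at most $(2\sigma_1/b)^2$ times the identity. With probability at least $1-n^{-2}$, all these noise vectors have norm at most $C\sigma_1\sqrt{\log N}/b$. The error in lemma 1 is at most $CRb/N\le C/b$. For large $C_0$ we obtain, for every class and each $i$,

$$\Big\|J-\sum_{p'\in[p]}S(p')\,(\psi_i*x)(p')\Big\|\le\delta .$$

Put $\beta_i=a_i-\psi_i*x$. There are three kinds of class.

*The class misses $T_b$.* Then $\|J\|\le\delta<\tau$, so $a_i=\beta_i=0$ on the class.

*The class meets $T_b$ in a single pixel $p$.* Then $J$ is within $\delta$ of $\alpha S(p)$, where $\alpha=(\psi_i*x)(p)$. If $\|J\|\le\tau$, then $|\alpha|\le2\tau$. Otherwise $|\alpha|>\tau-\delta\ge2\delta/\gamma$. In that case the line through $S(p^*)$ is at least as close to $J$ as the line through $S(p)$, so it is within $2\delta$ of $\alpha S(p)$. By (C2) we get $p^*=p$, and so $|a_i(p)-\alpha|\le\delta$. In both cases $|\beta_i(p)|\le2\tau$, and $a_i=\beta_i=0$ on the rest of the class.

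*The class meets $T_b$ in $m\ge2$ pixels.* These pixels lie in $I_b$, and the sum of $|\beta_i|$ over the class is at most $\ell(m+1)\le2\ell m$.

We can therefore write $\beta_i=\beta_i'+\beta_i''$, with $|\beta_i'|\le2\tau1_{T_b}$ and $\|\beta_i''\|_1\le2\ell\mu b^2$. Let $\eta'=b^{-1}\sum_ik_i*\beta_i'$, and define $\eta''$ in the same way. By lemma 2,

$$v-\phi*x=(\eta'-\operatorname{mean}_Z\eta')+(\eta''-\operatorname{mean}_Z\eta'').$$

Consider $\sum_{p'\in T_b}(1+|p-p'|)^{-1}$. The square $Q(p,b)$ contributes at most $Cb$, and by (X2) so does each dyadic shell around it. Hence $\|\eta'\|_\infty\le C\tau\log N=3C\theta$, which is at most $1/40$ for small $\theta$.

Young's inequality gives $\|\eta''\|^2\le C\mu^2b^2\log N=CB/R$. Since $|Z|\ge n/20$, subtracting the mean over $Z$ changes this bound only by a constant factor. The first claim follows with $F=\{|\eta''-\operatorname{mean}_Z\eta''|>1/20\}$.

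For the second claim, let $p\in T_b\setminus I_{\ell b}$ and $0\ne q\in G$. Then $p+q\notin T_{\ell b}$, so $p'+q\notin T_b$ for every $p'\in Q(p,(\ell-1)b)$. The class of each such $p'$ is thus of the first or second kind, and $a_i(p'+q)=0$. So $p+q$ is not flagged.

By (X3), $\phi*x$ changes by at least $1$ along some lattice path of at most $4\ell b$ steps inside $Q(p,(\ell-1)b)$. At some pixel of this path $|\psi_i*x|\ge1/(4\ell)>2\tau$, and there $a_i\ne0$. So $p$ is flagged.

For the third claim, note that $a_i(p')\neq0$ implies $p'+q\in T_b$ for some $q\in G$. If also $|p-p'|\le(\ell-1)b$, then $p+q\in T_{\ell b}$. ■

Accuracy $1/10$ is not enough, because an error in one intensity is repeated at a constant fraction of the pixels. The next lemma shows that the intensities are well determined, even when $H$ has a large kernel.

**Lemma 4** *If $u$ is constant on each $P_j$ and zero on $P_0$, then $\|Hu\|^2\ge c\,n\|u\|_\infty^2/\mu$.*

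PROOF: Let $h=\|u\|_\infty$, and use the kernels at scale $w=\lfloor c_1N/\mu\rfloor\ge c_1N/(2\mu)$. Take the constant $c_1$ small enough that $w\le N/40$ and $|T_w|\le n/(2\ell)$. Then $\phi*u$ vanishes on $Z$, and equals $h$ or $-h$ throughout a set of at least $n/(2\ell)$ pixels. Its $\ell_1$ distance from its mean is therefore at least $cnh$. Lemma 2 gives

$$hNw\le C\sum_i\|\psi_i*u\|_1 .$$

The function $\psi_i*u$ vanishes outside $T_w$, and the set $I_w$ contributes at most $2h\mu w^2$ to its $\ell_1$ norm. At $p\in T_w\setminus I_w$, lemma 1 gives

$$|(\psi_i*u)(p)|\le\|(\psi_i*Hu)(p)\|+2\kappa Rwh/N .$$

There are at most $\ell wN$ such pixels, and they lie in distinct classes. Also $\|\psi_i*Hu\|\le2\|Hu\|$. By Cauchy–Schwarz and $R\le\mu$,

$$hNw\le C\sqrt{wN}\,\|Hu\|+C\mu hw^2 .$$

For small $c_1$ the last term is at most half the left side. Hence $\|Hu\|^2\ge ch^2Nw$. ■

**Lemma 5** *Condition on any $y_1$ for which the conclusions of lemma 3 hold. Then step 4 finds the correct number of intensities, and*

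$$n\,\mathbb E\max_j|\tilde c_j-c_j|^2\le CB/R,\qquad \mathbb E\sum_{p\text{ inactive}}(\tilde x(p)-x(p))^2\le CB/R .$$

PROOF: We have $|T_b\cup F|\le\ell bN+CN<n/(2\ell)$. So every $c_j$ is heavy, and every heavy number is within $1/5$ of some $c_j$. Heavy numbers near the same intensity are at most $2/5$ apart, and those near different intensities are at least $3/5$ apart. Hence there is exactly one $t_j$ per intensity, and every pixel outside $T_b\cup F$ is put in the correct set $\tilde P_j$.

Let $W=F\cup I_{\ell b}$, so that $|W|\le CB/R$. By lemma 3, a misclassified pixel outside $W$ is flagged and active. In particular its class is not used in the fit.

Let $M$ be the design matrix of the fit. Take a coefficient vector $c'$ with $\|c'\|_\infty=1$, and put $u=\sum_{j\ge1}c_j'1_{P_j}$. At most $|T_{\ell b}|\le CbN$ classes are discarded, and on each of them $Hu$ has norm at most $R$. On the other classes, the two partitions differ only in $W$. By lemma 4,

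$$\|Mc'\|\ge\|Hu\|-CR\sqrt{bN}-2\sqrt{R|W|}\ge c\sqrt{n/\mu}.$$

The last step uses $R^2b\mu\le B/\log N\le N/\log N$ and $B\mu\le N^{3/2}$. Since $M$ has at most $\ell$ columns, $\|(M^tM)^{-1}\|\le C\mu/n$.

On the retained classes, $y_2=M(c_j)_{j\ge1}+He+\sigma_1\xi$, where $e$ is supported in $W$ and $|e|\le\ell$. Each entry of $M^tHe$ is at most $R\|e\|_1\le CB$ in absolute value. The squared bias and the variance of least squares therefore give

$$n\,\mathbb E\max_j|\tilde c_j-c_j|^2\le C\mu^2B^2/n+C\sigma_1^2\mu\le CB/R .$$

Here we used $R\mu^2B\le B^2\le n$ and $\sigma_1\le b$. Clipping can only reduce the error.

Finally, inactive pixels outside $W$ are correctly classified, and $W$ contributes at most $\ell^2|W|$ to the second sum. ■

**Theorem 1** *Assume (C1), (C2) and $B\le N$. For every $x\in\mathcal X(\ell,\mu)$, the output of our method has the form*

$$z=x+d+\sqrt{1+\epsilon}\;\sigma\zeta,$$

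*where $\zeta$ is standard Gaussian, $d$ is independent of $\zeta$, and $\mathbb E\|d\|^2\le CB$.*

PROOF: At an inactive pixel, $d(p)=\tilde x(p)-x(p)$ and $\zeta(p)$ is the fresh noise. At an active pixel, write $y_3=Hx+\sigma_3\xi_3$. Since $\|S(p)\|=1$, the term $\tilde x(p)$ cancels in step 5, leaving

$$d(p)=\sum_{p'\in[p],\,p'\ne p}\langle S(p),S(p')\rangle\,(x-\tilde x)(p'),\qquad \zeta(p)=\langle S(p),\xi_3(p)\rangle .$$

There is one active pixel per class, so $\zeta$ is standard Gaussian given $(y_1,y_2)$. It is therefore independent of $(y_1,y_2)$, which determine $d$. By Cauchy–Schwarz,

$$\|d\|^2\le R\sum_{p\text{ inactive}}(\tilde x(p)-x(p))^2.\tag{5}$$

Now apply lemma 5. On the remaining event, of probability at most $n^{-2}$, we have $\|d\|^2\le R\ell^2n\le\ell^2n^2$. ■

### 5.2. The g-factor of an arbitrary estimator

A denoiser with a bounded Lipschitz constant can be applied to $z$ directly, and $d$ then adds only $O(\sqrt B)$ to its root mean square error. Estimators that preserve discontinuities need not be Lipschitz, so we make them robust by averaging.

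We use the Gaussian case of theorem 1 of Dalalyan and Tsybakov [5]. Let $a'=\bar a+s_2\zeta$. Let $(f_t)$ be a fixed, bounded, measurable family of vectors, and let $\pi$ be a probability measure on the indices. Let $\hat f$ be the mean of $f_t$ with weights proportional to $\exp(-\|a'-f_t\|^2/(4s_2^2))\,d\pi(t)$. Then for every probability measure $\pi'$,

$$\mathbb E\|\hat f-\bar a\|^2\le\int\|f_t-\bar a\|^2\,d\pi'(t)+4s_2^2\,\mathrm{KL}(\pi'\,\|\,\pi).\tag{6}$$

**Lemma 6** *Let $D$ be a bounded measurable map, and let $s>0$. Suppose we observe independent Gaussian vectors $a=u+d_1+s_1\zeta_1$ and $a'=x+d_2+s_2\zeta_2$. There is an estimator $\hat x$, depending only on $D,s,s_1,s_2$, such that for all $u,x,d_1,d_2$,*

$$\big(\mathbb E\|\hat x-x\|^2\big)^{1/2}\le\Big(\mathbb E\big\|D\big(u+\sqrt{s_1^2+s^2}\,\zeta\big)-x\big\|^2\Big)^{1/2}+2\|d_2\|+\sqrt2\,\frac{s_2}{s}\|d_1\| .$$

PROOF: Condition on $a$, and let $\hat x=\hat f$ for the family $f_t=D(a-t)$ and the measure $\pi=\mathcal N(0,s^2\mathrm{Id})$. Apply (6) with $\bar a=x+d_2$ and $\pi'=\mathcal N(d_1,s^2\mathrm{Id})$. The divergence is $\|d_1\|^2/(2s^2)$.

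Now average over $a$. When $t$ is drawn from $\pi'$, the vector $a-t$ is distributed as $u+\sqrt{s_1^2+s^2}\,\zeta$. Take square roots, and use the triangle inequality to replace $\bar a$ by $x$ on both sides. ■

Write $\mathrm{err}_{\rm acc}(D,x,\sigma)$ and $\mathrm{err}_{\rm full}(D,x,\sigma)$ for the error $(\mathbb E\|D-x\|^2)^{1/2}$ of an estimator in models (1) and (2) respectively. Let $\sigma^+=(1+\epsilon)^{3/2}\sigma$.

**Theorem 2** *Assume (C1) and (C2).*

1. *If $B\le N$, then for every estimator $D$ for (2) there is a randomized estimator $D'$ for (1) such that, for all $x\in\mathcal X(\ell,\mu)$,*
$$\mathrm{err}_{\rm acc}(D',x,\sigma)\le\mathrm{err}_{\rm full}(D,x,\sigma^+)+C\sqrt B/\epsilon .$$
2. *If $4RB\le N$, then for every estimator $D$ for (1) there is a randomized estimator $D'$ for (2) such that, for all $x\in\mathcal X(\ell,\mu)$,*
$$\mathrm{err}_{\rm full}(D',x,\sigma)\le\mathrm{err}_{\rm acc}(D,x,\sigma^+)+C\sqrt{RB}/\epsilon .$$

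PROOF: We may assume that $D$ is deterministic and takes values in $[0,\ell]^n$, since averaging and clipping do not increase its error. Put $s_1=(1+\epsilon)\sigma$, $s_2=s_1/\sqrt\epsilon$ and $s=s_1\sqrt\epsilon$. Then

$$s_1^{-2}+s_2^{-2}=\sigma_3^{-2},\qquad s_1^2+s^2=(\sigma^+)^2,\qquad s_2/s=1/\epsilon .$$

For the first part, split the output $z$ of theorem 1 into $a$ and $a'$, with noise levels $s_1$ and $s_2$. Conditionally on $d$, apply lemma 6 with $u=x$ and $d_1=d_2=d$. Then average over $d$, using Minkowski's inequality.

For the second part, split the unaliased observation into $z_1,z_2,z_3,a'$, with noise levels $\sigma_1,\sigma_1,s_1,s_2$. The noise in $Hz_1$ and $Hz_2$ has covariance at most $R\sigma_1^2\,\mathrm{Id}$. By adding independent noise we turn them into observations of the form (1), with noise level $\sqrt R\,\sigma_1$.

Run steps 1–4 on these observations, with $\sqrt R\,\sigma_1$ in place of $\sigma_1$ in the definition of $b$. This multiplies $B$ by at most $4R$, so lemmas 3–5 apply. On the class whose active pixel is $p$, define

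$$a=S(p)z_3(p)+\sum_{p'\in[p],\,p'\ne p}S(p')\tilde x(p')+s_1\big(\mathrm{Id}-S(p)S(p)^t\big)\xi',$$

where $\xi'$ is fresh standard Gaussian noise. Given the outcome of steps 1–4, we have $a=Hx+d_1+s_1\xi$, with $\xi$ standard Gaussian and independent of $a'$. The vector $d_1$ obeys (5), so $\mathbb E\|d_1\|^2\le CRB$. Apply lemma 6 with $u=Hx$ and $d_2=0$, and average as before. ■

Both inequalities hold for each image separately. They therefore pass to the minimax error over any subset of $\mathcal X(\ell,\mu)$, and by Minkowski's inequality to the Bayes error under any prior on it. In this sense the g-factor tends to one, whenever the remainder is small compared with the error itself.

For example, suppose a prior leaves $cN$ edge pixels independently and evenly undecided between two intensities. Each of them poses a two-point testing problem, so at fixed $\sigma$ the unaliased mean squared error is at least of order $N$. A remainder $B=o(N)$ is then negligible.

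### 5.3. Limiting the number of collisions

An *object* is a function $f\ge0$ on the plane that vanishes outside the disc of radius $2/5$ about the origin, and is locally constant outside a compact set $\Gamma$. It takes finitely many values, at least $1$ apart, each on a set with nonempty interior. Write $\Gamma_\omega$ for the $\omega$-neighborhood of $\Gamma$. We also require a constant $\ell_0$ with the following properties.

**(O1)** For $0<\omega\le r$, the part of $\Gamma_\omega$ in any disc of radius $r$ has area at most $\ell_0\omega r$.

**(O2)** Every disc of radius $r\le1/\ell_0$ centered on $\Gamma$ contains two discs of radius $r/\ell_0$ on which $f$ takes two different constant values.

Both hold if the edges of $f$ form finitely many smooth arcs that meet at nonzero angles.

To scan $f$ in a *random pose*, choose a uniform rotation $O$ and an independent uniform $\rho\in[1,2]$. The image is $x(p)=f(\rho O(p-p_0)/N)$, where $p_0$ is the center of the pixel array. The coil maps and the sampling pattern stay fixed relative to the array.

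**Theorem 3** *For every object there are constants $\ell$ and $C_f$ such that the following holds for large $N$, every $G$ and every $\nu\in(0,1)$. The image is $\ell$-regular in every pose. With probability at least $1-\nu$ it lies in $\mathcal X(\ell,\mu)$, where*

$$\mu=\frac{C_f\log N}{\nu}\,\Lambda,\qquad \Lambda=\sum_{0\ne q\in G}\frac N{|q|}.$$

PROOF: In this proof, constants depend only on $f$. Condition (X1) is immediate.

Let $\Gamma'$ be $\Gamma$ in pixel coordinates, and let $Y$ be its $3w$-neighborhood. Every $p\in T_w$ has a lift to $\mathbb Z^2$ within $\sqrt2\,w$ of $\Gamma'$, and the unit square around this lift lies in $Y$. Counting pixels by area, (O1) gives (X2) for $r\le N$, and larger $r$ follow from this case.

For (X3), apply (O2) at a nearest point of $\Gamma'$, with a radius of $3\ell_0w$ pixels. This is allowed for $w\le\sqrt N$ when $N$ is large. Each resulting disc has a radius of $3w$ pixels, and so contains a whole square $Q(p',w)$.

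Now let $w\le2N$ and $0\ne q\in G$. If $p$ and $p+q$ both lie in $T_w$, their lifts differ by a lift $\tilde q$ of $q$ whose length is at most $7N$. There are $O(1)$ such lifts. For each of them, the number of pixels $p$ is at most

$$\operatorname{area}\big(Y\cap(Y-\tilde q)\big)\le N^2\operatorname{area}\big(\Gamma_\omega\cap(\Gamma_\omega-t)\big),\qquad \omega=\frac{6w}N,\quad t=\frac{\rho O\tilde q}N .$$

Put $r=\|\tilde q\|/N\ge|q|/N$. The random vector $t$ has length at most $2r$, and density at most $1/(2\pi r^2)$. The part of $\Gamma_\omega$ in a disc of radius $2r$ has area at most $C\omega r$. This is (O1) when $\omega\le2r$, and is trivial otherwise. Also $\operatorname{area}(\Gamma_\omega)\le C\omega$. Hence

$$\mathbb E\operatorname{area}\big(\Gamma_\omega\cap(\Gamma_\omega-t)\big)=\int_{\Gamma_\omega}\Pr(u+t\in\Gamma_\omega)\,du\le C\omega^2/r .$$

Summing over $q$ gives $\mathbb E|I_w|\le C\Lambda w^2$.

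Apply Markov's inequality to the sum of $|I_w|/w^2$ over the powers of two $w\le2N$. Since $I_w$ increases with $w$, this bounds $|I_w|/w^2$ for all $w\le N$, at the cost of a factor $4$. For $w>N$ the ratio is at most $1$. Finally $\Lambda\ge2(R-1)\ge R$, so we may take $\mu\ge R$. ■

For line sampling, $\Lambda\le2R(1+\log R)$. Substituting into (4), the remainder is

$$B=O\!\Big(\frac{1+\sigma^2/\epsilon}{\nu^2}\cdot\frac{R^3}{\gamma^2}\log^8N\Big).$$

**Corollary 1** *Fix an object and the numbers $\sigma,\epsilon,\nu$. Use line sampling with the two coils (3), and let $N$ be large. With probability at least $1-\nu$ over the pose, the image lies in a class $\mathcal X(\ell,\mu)$ for which $B=O(R^5\log^8N)$.*

*If $R\le N^{1/5}/\log^2N$, then theorem 1 and the first part of theorem 2 apply, with $B=o(N)$. If $R\le N^{1/6}/\log^2N$, then the second part of theorem 2 also applies, with $RB=o(N)$.*

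With these coils the SENSE g-factor is already infinite at $R=3$.

### 5.4. Energy minimization via graph cuts

The estimators of theorem 2 involve a high-dimensional integral. We now give an efficient MRF reconstruction, with a risk bound that holds up to an absolute constant.

Let $|\partial u|$ be the number of 4-connected pairs on the torus at which $u$ differs. Use the $K\le2\ell$ numbers $\tilde c_j$ as labels, and consider the Potts energy

$$E(u)=\|z-u\|^2+\lambda|\partial u|,\qquad\lambda=32\sigma_3^2\log n .$$

It has no cross terms, so each optimal expansion move is found by a single graph cut [1]. Start from $u=0$, make moves that lower $E$ by more than $1$ until none is left, and call the result $\hat x$. The expected number of moves is at most $\mathbb E\|z\|^2$, which is polynomial in $n$.

**Corollary 2** *Under the assumptions of theorem 1,*

$$\mathbb E\|\hat x-x\|^2\le C_1\sigma^2(|\partial x|+1)\log N+CB,$$

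*where $C_1$ is an absolute constant.*

PROOF: The argument follows [7]. Condition on $(y_1,y_2)$ and on the event of lemma 3. Put $x^\circ=\sum_j\tilde c_j1_{P_j}$, so that $z=x^\circ+d^\circ+\sigma_3\zeta$ with $d^\circ=d+x-x^\circ$.

As in [1], compare $\hat x$ with the move that assigns $\tilde c_j$ to all of $P_j$, and sum over $j$. This gives $E(\hat x)\le\|z-x^\circ\|^2+2\lambda|\partial x|+K$. With $\Delta=\hat x-x^\circ$, it reads

$$\|\Delta\|^2\le2\langle d^\circ+\sigma_3\zeta,\Delta\rangle+2\lambda|\partial x|-\lambda|\partial\hat x|+K .$$

There are at most $(2n)^mK^{m+1}\le n^{2(m+1)}$ labelings with $|\partial u|=m$. By a union bound, with probability at least $1-2n^{-2}$,

$$\langle\zeta,\Delta\rangle\le\|\Delta\|\sqrt{8(|\partial\hat x|+1)\log n}.$$

Then $2\sigma_3\langle\zeta,\Delta\rangle\le\|\Delta\|^2/4+\lambda(|\partial\hat x|+1)$. Also $2\langle d^\circ,\Delta\rangle\le\|\Delta\|^2/4+4\|d^\circ\|^2$. Hence

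$$\|\Delta\|^2\le8\|d^\circ\|^2+2\lambda(2|\partial x|+1)+2K .$$

By lemma 5 and theorem 1, both $\|x-x^\circ\|^2$ and $\|d^\circ\|^2$ contribute at most $CB$ in expectation. The excluded events have probability at most $3n^{-2}$, and the squared error never exceeds $\ell^2n$. ■

At a given $\sigma$, the first term depends on neither the coils nor the acceleration.

## 6. Other images

### 6.1. Smoothly varying regions

When $H$ has a kernel, arbitrary smooth shading cannot in general be recovered. When SENSE is well posed, we can remove its g-factor for shaded images too.

Let $x_0\in\mathcal X(\ell,\mu)$. For each value $c$ of $x_0$, let $f_c$ be an unknown $C^2$ function on the unit torus, with values in $[0,\ell]$ and first and second derivatives bounded by $\ell$. Suppose $|f_c-f_{c'}|\ge1$ everywhere when $c\ne c'$. Put $x(p)=f_{x_0(p)}(p/N)$.

**Theorem 4** *Suppose $H$ is injective and $g(p)\le g$ for all $p$. For large $N$ and every image $x$ of this form, we can compute from $y$ an image $z=x+d+\sqrt{1+\epsilon}\,\sigma\zeta$, with $\zeta$ standard Gaussian and independent of $d$, such that*

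$$\mathbb E\|d\|^2\le C(\mu+\log N)N^{2/3}.$$

*Here $C$ and the least admissible $N$ depend only on $\ell,R,g,\sigma,\epsilon$. The first part of theorem 2 holds for these images, with this bound in place of $B$.*

PROOF: Tubes and collisions refer to $x_0$. Let $u$ be the SENSE image of $y_1$, and now take $b=\lceil N^{1/3}\rceil$. Aliases are at least $N/R$ apart, so the noise in $u$ is independent across any square of radius at most $N^{2/3}$. With probability at least $1-n^{-2}$, the noise in $\phi*u$ and $\psi_i*u$ is at most $C\sqrt{\log N}/w$ at every pixel and every scale $w\le N^{2/3}$. Assume this event.

Call $p$ an *alarm* if $|(\psi_i*u)(p)|>1/(16\ell)$ at scale $b$ for some $i$. Outside $T_b$ we have $|\psi_i*x|\le Cb/N$, so all alarms lie in $T_b$. Conversely, let $p\in T_b$. By (X3), $\phi*x$ varies by at least $1-Cb/N\ge1/2$ over $Q(p,(\ell-1)b)$. As in lemma 3, $|\psi_i*x|\ge1/(8\ell)$ somewhere in that square, so it contains an alarm.

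Let $r(p)$ be the distance from $p$ to the nearest alarm, or $\infty$ if there is none. In each class, make a pixel with the smallest $r(p)$ active. If $r(p)<2\ell b$, put $\tilde x(p)=0$. Otherwise let $\tilde x(p)$ be $(\phi*u)(p)$ at scale $w=\min(\lfloor N^{2/3}\rfloor,\,r(p)-\ell b)$, clipped to $[0,\ell]$.

In the second case $Q(p,w)$ misses $T_b$, so $x_0$ is constant on it. Since $\phi$ is symmetric, the bias is at most $C(w/N)^2$. The squared error is therefore at most $C\,(r(p)^{-2}+N^{-4/3})\log N$. For $r\ge b$, the pixels with $r(p)\le r$ lie in $T_{2r}$, so there are at most $CrN$ of them. Summing over dyadic $r$ bounds the total by $CN^{2/3}\log N$.

An inactive pixel with $r(p)<2\ell b$ lies in $I_{3\ell b}$, so these pixels contribute at most $C\mu b^2$. Now perform step 5, and conclude from (5) as in theorem 1. The first part of theorem 2 used only the resulting form of $z$. ■

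### 6.2. Images with many collisions

Regularity alone is not enough, even at a fixed acceleration.

**Theorem 5** *Fix $\sigma>0$, $k\ge2$ and $R\ge2Lk(k+1)$. Use line sampling, with $S(p)=\hat S(p/N)$ for a fixed $C^k$ map $\hat S$. There are constants $\ell$ and $c>0$ such that, for large $N$, every estimator has mean squared error at least $cN^{2k/(k+1)}$ on some $\ell$-regular image.*

PROOF: Consider the points $u_j=(j/R,1/2)$ with $1/4\le j/R\le3/4$. There are more than $Lk(k+1)/2$ of them. This number is the dimension of the space of $\mathbb R^L$-valued polynomials of degree less than $k$ in two variables. So there are coefficients $\alpha_j$, not all zero, with

$$\sum_j\alpha_j\hat S(u_j+t)=O(\|t\|^k).$$

Scale them so that the distinct numbers among $0$ and the $|\alpha_j|$ are at least $1$ apart.

Let $Q_j$ be the square of radius $r=\lfloor c_2N^{k/(k+1)}\rfloor$ about $(jN/R,\lfloor N/2\rfloor)$. Let $x$ equal $\max(\alpha_j,0)$ on $Q_j$, and let $x'$ equal $\max(-\alpha_j,0)$ there. To satisfy (X1), add to both images the same well-separated squares of side proportional to $N$, one for each nonzero value $|\alpha_j|$, away from the $Q_j$ and the frame. Both images are zero elsewhere. Since $r/\sqrt N\to\infty$, both are $\ell$-regular for a fixed $\ell$.

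We have $\|x-x'\|^2\ge r^2$. For small $c_2$, we also have $\|H(x-x')\|^2\le Cr^2(r/N)^{2k}\le\sigma^2$. The two distributions of $y$ are then within total variation distance $1/2$. So any estimator errs by at least $r/2$, with probability at least $1/4$, on one of the two images. ■

This lower bound is at least of order $N^{4/3}$. With few collisions, corollary 2 gives $O(N\log N)$.

### 6.3. Comparison with [17]

Both papers set aside a small collection of pixels at which aliasing cannot be resolved. In [17] these are the inconsistent pixels of an expansion move. Their number controls the energy of that move, and is observed to be small in experiments. Here they are the collisions. Their number controls the reconstruction error, and is bounded in advance by theorem 3. Choosing one active pixel per class removes the cross terms before any graph cut is computed.

On the other hand, [17] demonstrates a practical method on real anatomy. Our bounds say nothing useful at $N=256$, and our model excludes texture and thin structures. We have not analyzed the global minimizer of the energy in [17], and we do not claim that the exponent $1/5$ is optimal.

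## References

[1] Y. Boykov, O. Veksler, and R. Zabih. Fast approximate energy minimization via graph cuts. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 23(11):1222–1239, 2001.

[2] F. A. Breuer *et al.* Controlled aliasing in volumetric parallel imaging (2D CAIPIRINHA). *Magnetic Resonance in Medicine*, 55:549–556, 2006.

[3] A. M. Bronstein, M. M. Bronstein, M. Zibulevsky, and Y. Y. Zeevi. Sparse ICA for blind separation of transmitted and reflected images. *International Journal of Imaging Systems and Technology*, 15:84–91, 2005.

[4] I. Y. Chun and B. Adcock. Compressed sensing and parallel acquisition. *IEEE Transactions on Information Theory*, 63, 2017. arXiv:1601.06214.

[5] A. Dalalyan and A. B. Tsybakov. Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. *Machine Learning*, 72:39–61, 2008. arXiv:0803.2839.

[6] A. Defazio. Offset sampling improves deep learning based accelerated MRI reconstructions by exploiting symmetry. arXiv:1912.01101, 2019.

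[7] Z. Fan and L. Guan. Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs. *Annals of Statistics*, 46, 2018.

[8] P. L. Hammer, P. Hansen, and B. Simeone. Roof duality, complementation and persistency in quadratic 0-1 optimization. *Mathematical Programming*, 28:121–155, 1984.

[9] B. K. P. Horn. Determining lightness from an image. *Computer Graphics and Image Processing*, 3:277–299, 1974.

[10] S. L. Keeling, C. Clason, M. Hintermüller, F. Knoll, A. Laurain, and G. von Winckel. An image space approach to Cartesian based parallel MR imaging with total variation regularization. *Medical Image Analysis*, 16, 2012.

[11] V. Kolmogorov and C. Rother. Minimizing non-submodular functions with graph cuts - a review. Technical Report MSR-TR-2006-100, Microsoft Research, 2006.

[12] D. Liang, B. Liu, J. Wang, and L. Ying. Accelerating SENSE using compressed sensing. *Magnetic Resonance in Medicine*, 62:1574–1584, 2009.

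[13] M. Lustig, D. Donoho, and J. M. Pauly. Sparse MRI: The application of compressed sensing for rapid MR imaging. *Magnetic Resonance in Medicine*, 58:1182–1195, 2007.

[14] D. Needell and R. Ward. Stable image reconstruction using total variation minimization. *SIAM Journal on Imaging Sciences*, 6:1035–1058, 2013.

[15] M. A. Ohliger, A. K. Grant, and D. K. Sodickson. Ultimate intrinsic signal-to-noise ratio for parallel MRI: Electromagnetic field considerations. *Magnetic Resonance in Medicine*, 50:1018–1030, 2003.

[16] K. P. Pruessmann, M. Weiger, M. B. Scheidegger, and P. Boesiger. SENSE: Sensitivity encoding for fast MRI. *Magnetic Resonance in Medicine*, 42:952–962, 1999.

[17] A. Raj, G. Singh, and R. Zabih. MRF's for MRI's: Bayesian reconstruction of MR images via graph cuts. In *IEEE Conference on Computer Vision and Pattern Recognition (CVPR)*, 2006. Revised July 2006.

[18] S. Verdú. *Multiuser Detection*. Cambridge University Press, 1998.

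[19] F. Wiesinger, P. Boesiger, and K. P. Pruessmann. Electrodynamics and ultimate SNR in parallel MR imaging. *Magnetic Resonance in Medicine*, 52:376–390, 2004.

[20] S. Xu and Z. Fan. Iterative Alpha Expansion for estimating gradient-sparse signals from linear measurements. arXiv:1905.06097, 2019.

[21] Ö. Yılmaz and S. Rickard. Blind separation of speech mixtures via time-frequency masking. *IEEE Transactions on Signal Processing*, 52:1830–1847, 2004.
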